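# Probability gradient estimation by billiards and the complexity of convex probability maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the probability $p(\vartheta)=\mathbb P\{\xi\in C(\vartheta)\}$, where $\vartheta\in\mathbb R^d$, the mapping $C$ has a closed convex graph, and $\xi$ has a smooth, strongly log-concave density on $\mathbb R^s$. We estimate $\nabla\log p(\vartheta)$ by the momentum which one billiard trajectory of fixed duration transfers to the walls of $C(\vartheta)$. Under a Slater condition, this estimate $G$ is unbiased and satisfies
$$\mathbb E\exp\big(-\tfrac13\langle G,u-\vartheta\rangle\big)\le\big(p(\vartheta)/p(u)\big)^{1/3}\qquad\text{for all }u,$$
whatever the dimensions and the number of facets. For infinite duration, strong log-concavity can be weakened to log-concavity, and $1/3$ becomes the sharp constant $1/2$.

As a consequence, for strongly log-concave $\xi$ and a mild nondegeneracy condition, $O(d/\varepsilon)$ trajectories suffice to maximize $p$ to accuracy $\varepsilon$. This is up to logarithmic factors, which involve the size of the design set and a lower bound on the optimum. For normal $\xi$, polyhedra with $m$ facets and $p$ bounded below, a trajectory costs $O(\log^2 m)$ linear programs on average. This covers networks with adaptive routing, without listing their facets. In the corresponding oracle model, order $d/\varepsilon$ calls are necessary, whereas evaluating $p$ at a single point can require order $\varepsilon^{-2}$.

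## 1 Introduction

A network operator, an insurer or the designer of a technical system often has to make an unwanted event as improbable as the budget allows. If the safe states under the decision $\vartheta$ form a set $C(\vartheta)$, the task is to maximize $p(\vartheta)=\mathbb P\{\xi\in C(\vartheta)\}$. As a rule, both $p$ and its gradient have to be simulated.

Pflug and Weisshaupt [21] represented the gradient as a surface integral and sampled it facet by facet. They observed that the derivative tends to be easier to approximate than the probability, but they gave no variance bound. For networks with adaptive routing, their method needs a list of all facets, which may be exponentially long. In this article we give an estimator that needs no such list, and we turn their observation into a theorem for convex models.

We work in the following setting. The distribution $\mu$ of $\xi$ has a density $e^{-U}$, where $U\in C^2(\mathbb R^s)$ and $\nabla^2U\succeq\kappa I$ for some $\kappa\ge0$. The graph $\{(\vartheta,x):x\in C(\vartheta)\}$ is closed and convex. These are the usual conditions under which $\log p$ is concave [22]. Polyhedra whose normals depend on $\vartheta$ are in general not covered.

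The estimator records the pressure exerted on the walls by a particle moving in $C(\vartheta)$. Our main theorem says that, for $\kappa>0$, the random tangent plane obtained from one trajectory lies above $\log p$ up to an error with a universal exponential tail. This holds at each point $u$, however far from $\vartheta$. The error of the plane averaged over $N$ trajectories is therefore $O(1/N)$, while the Monte Carlo error of $p(\vartheta)$ is of order $N^{-1/2}$. We use this to maximize $p$ with a number of trajectories which is linear in $d$ and in $1/\varepsilon$ up to logarithms. We also prove a lower bound which matches up to logarithms for normal $\xi$ and polynomially many facets.

Other routes to probability gradients are surface and volume integral formulas [23], reduction to lower dimensional normal probabilities [8], spherical-radial decomposition [24] and generalized likelihood ratios [20]. We know of no variance bound for these that is uniform over convex models. The reduction formulas treat each facet separately, and the variance of the spherical-radial estimate grows with $s$ even for a half-space (Section 4). For the optimization problem, polynomial algorithms go back to [10]. The general guarantees for sample approximation [15] and stochastic approximation (see [3] for a related class of probability functions) need at least order $\varepsilon^{-2}$ samples. The familiar rate $1/N$ for strongly convex objectives has constants depending on the curvature of the instance. Our bound assumes neither curvature nor differentiability of $p$.

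Several ingredients are borrowed.

- Measuring pressure by collisions is classical in molecular dynamics [1].
- The trajectories are those of exact Hamiltonian Monte Carlo for truncated distributions [19]. Reflected dynamics are implemented by oracle calls, for the purpose of sampling, in [12].
- Pairing the displacement of an optimal transport map with the velocity, and a determinant estimate close to our Lemma 2, appear in Lu's proof of entropy decay for kinetic Langevin dynamics [14]; see also [17]. There the two measures are the current and the stationary law. Here they belong to two decisions, and the quantity to be controlled is the sum of the collision terms.
- Our inequality has the form of the central condition of learning theory [25]. The optimization method combines ideas from the center of gravity method [11], probabilistic bisection [9] and exponential weights with logarithmic regret [7, 26].

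Section 2 recalls the network problem. Section 3 states the algorithms and the results, and Section 4 contains explicit examples. Sections 5 and 6 prove the main theorem. Section 7 treats optimization and the lower bounds, and Section 8 treats adaptive routing. Auxiliary facts are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $o_{\partial K}$ for the surface area measure of a convex set $K$, and $\mu_K$ for $\mu$ conditioned on $K$. The letter $c$ and the symbol $O(\cdot)$ refer to absolute constants unless stated otherwise.

## 2 A motivating example

A network has $d$ links with capacities $\vartheta$ and $s$ origin-destination pairs with random demands $\xi$. Each pair is connected by some path. With a fixed nonnegative routing matrix $R$, the demands that can be served form the polyhedron
$$P(\vartheta)=\{x\ge0:Rx\le\vartheta\}.$$
With adaptive routing, a multicommodity flow $z$ is chosen after the demand is known, and
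$$P(\vartheta)=\{x\ge0:\ \exists z\ge0,\ Az\ge x,\ Bz=0,\ Mz\le\vartheta\}.$$
Here $Az$ lists the delivered amounts, $Bz=0$ is flow conservation and $Mz$ lists the link loads. For a cost vector $h>0$ and a budget $\bar b>0$, the design problem of [21] is
$$\text{maximize }\ \mathbb P\{\xi\in P(\vartheta)\}\quad\text{over }\ \Theta=\{\vartheta\ge0:\langle h,\vartheta\rangle\le\bar b\}.\tag{1}$$

In both models the graph of $P$ is convex. In the second, the facets are not given, but one linear program finds the facet through which a given segment leaves $P(\vartheta)$. This is the kind of access that our algorithms use.

## 3 The main theorem and the algorithms

Call $\vartheta$ *regular* if $(\vartheta,x_0)$ is an interior point of the graph for some $x_0$. Let $\vartheta$ be regular and let $n$ be an outer unit normal at $x\in\partial C(\vartheta)$. Then there is a vector $w=w(x)\in\mathbb R^d$ such that
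$$\langle n,x'-x\rangle\le\langle w,u-\vartheta\rangle\qquad\text{for all }u\text{ and all }x'\in C(u).\tag{2}$$
Indeed, take a supergradient at $\vartheta$ of the concave function $u\mapsto\sup_{x'\in C(u)}\langle n,x'\rangle$. We fix a measurable choice of $w$. For a constraint $\langle a,x\rangle\le b(\vartheta)$ with $b$ concave and differentiable, one may take $w=\nabla b(\vartheta)/|a|$, which is the integrand in the formula of [21].

For a duration $T>0$ put $k(t)=\frac2T\sin^2(\pi t/T)$, so that $\int_0^Tk=1$.

**Algorithm 1**

- Sample $X_0$ from $\mu_{C(\vartheta)}$ and, independently, $V_0$ from $N(0,I)$.
- Follow $\dot X=V$, $\dot V=-\nabla U(X)$ on $[0,T]$, with reflection at the boundary. At a collision at time $t_i$, in a point $x_i$ with normal $n_i$, replace $V$ by $V-\iota_in_i$, where $\iota_i=2\langle n_i,V\rangle>0$.
- The estimate is $G_T=\sum_ik(t_i)\,\iota_i\,w(x_i)$.

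The motion is almost surely well defined, and it is stationary (Proposition 1). A nondegenerate normal distribution is first transformed to $N(0,I)$. The path then consists of explicit arcs $x\cos t+v\sin t$.

**Main Theorem.** *Let $\vartheta$ be regular. The inequality*
$$\mathbb E\exp\big(-\lambda\langle G,u-\vartheta\rangle\big)\le\Big(\frac{p(\vartheta)}{p(u)}\Big)^{\lambda}\qquad\text{for all }u\text{ with }p(u)>0\tag{3}$$
*holds in the following two cases.*

*(i) $\kappa>0$, $G=G_T$ and $\lambda=\big(2+4\pi^2/(\kappa T^2)\big)^{-1}$. In particular, $\lambda=1/3$ for $T=2\pi/\sqrt\kappa$.*

*(ii) $\kappa\ge0$, $G=G_\infty:=\lim_{T\to\infty}G_T$ and $\lambda=1/2$. The limit exists almost surely.*

The constant $1/2$ is sharp, and (i) has no analogue for $\kappa=0$; see Section 4.

**Corollary 1.** *In both cases the following hold.*

*(a) $\mathbb EG$ is a supergradient of $\log p$ at $\vartheta$. It equals $\nabla\log p(\vartheta)$ whenever this gradient exists.*

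*(b) If $\log p$ has a second order expansion at $\vartheta$, which is true for almost every regular $\vartheta$, then*
$$\operatorname{Cov}(G)\preceq-\lambda^{-1}\nabla^2\log p(\vartheta).$$

*(c) Let $\bar G$ be the mean of $N$ independent estimates. For each fixed $u$, with probability at least $1-\beta$,*
$$\log p(u)\le\log p(\vartheta)+\langle\bar G,u-\vartheta\rangle+\frac{\log(1/\beta)}{\lambda N}.$$

We turn to the maximization of $p$ over a convex body $\Theta\subset\mathbb R^d$, and write $p^*=\max_\Theta p$. We make three assumptions.

- **(A1)** $\kappa>0$, and $C(\vartheta)=\{x:g(\vartheta,x)\le0\}$ for a finite, jointly convex function $g$.
- **(A2)** For $\vartheta\in\operatorname{int}\Theta$, the distribution of $g(\vartheta,\xi)$ has no atom in $[0,\infty)$.
- **(A3)** We know numbers $p_0$ and $D$ such that $0<p_0\le p^*$ and
$$\operatorname{vol}\{u\in\Theta:p(u)\ge p^*/e\}\ge e^{-D}\operatorname{vol}\Theta.$$

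A convex function can have a level set of positive volume only at its minimum. So (A2) holds, for instance, if $\inf_xg(\vartheta,x)<0$. In problem (1) with normal demand, $D$ is $d$ times a logarithm (Section 8). No good starting design is needed, and $p$ may vanish on parts of $\Theta$.

Put $\psi(z)=80/(79+e^{-z})$.

**Algorithm 2**

- Let $f_1$ be the uniform density on $\Theta$. For $j=1,\dots,N$:
  - Let $\vartheta_j$ be the center of gravity of $f_j$.
  - Sample $N_0$ copies of $g(\vartheta_j,\xi)$. Let $r_j$ be the positive part of the $\lceil N_0p_0/2\rceil$-th smallest value.
  - Run Algorithm 1 at $\vartheta_j$, with $T=2\pi/\sqrt\kappa$, for the mapping $u\mapsto\{x:g(u,x)\le r_j\}$. Call the estimate $G^{(j)}$.
  - Put $f_{j+1}(u)=f_j(u)\,\psi\big(\frac13\langle G^{(j)},u-\vartheta_j\rangle\big)$.
- Return the mean $\hat\vartheta$ of those $\vartheta_j$ for which $r_j=0$ (or $\vartheta_1$, if there are none).

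**Theorem 1.** *Assume (A1)–(A3), and let $0<\varepsilon\le1/4$ and $0<\beta<1$. Put $\Lambda=3+\log(4/p_0)$ and*
$$N=\Big\lceil\frac{320\Lambda}{\varepsilon}\Big(D+d\log\frac{4\Lambda}\varepsilon+\log\frac2\beta\Big)\Big\rceil,\qquad N_0=\Big\lceil\frac{24}{p_0}\log\frac{4N}\beta\Big\rceil.$$
*Then $p(\hat\vartheta)\ge(1-\varepsilon)p^*$ with probability at least $1-\beta$.*

Theorem 1 counts exact trajectories. For polyhedra and normal distributions we can count linear programs instead. Let $g$ be a maximum of $m$ affine functions. A *call* is one of the following two operations.

- Evaluate $g(\vartheta,x)$.
- Given $r$, a point $x$ of $P=\{g(\vartheta,\cdot)\le r\}$ and a point $x'$, decide whether $x'\in P$. If it is not, return an affine inequality in both variables which is valid on $\{g\le r\}$, is tight where the segment $[x,x']$ leaves $P$, and is violated at $x'$.

We assume exact real arithmetic and count only calls.

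**Theorem 2.** *Let $\mu$ be standard normal, $T=2\pi$, and $g$ a maximum of $m$ affine functions.*

*(i) Let $P=\{g(\vartheta,\cdot)\le r\}$, where $\inf_xg(\vartheta,x)<r$, and put $p=\mu(P)$. Algorithm 1 can be executed exactly for $P$ with $O\big(p^{-1}\log^2(2m/p)\big)$ calls on average.*

*(ii) Under the assumptions of Theorem 1, Algorithm 2 can be executed with $O\big(Np_0^{-2}\log^2(2m)+NN_0\big)$ calls on average.*

For the lower bounds, an algorithm may be randomized but sees $g$ only through calls. Calls are answered by one of the $m$ defining inequalities, with ties broken in a fixed order.

**Theorem 3.** *There is $c>0$ such that the following holds for $0<\varepsilon<c$. In both parts $\mu$ is standard normal, $\Theta=[-1,1]^d$, (A1)–(A3) hold with $D=0$, and $p\ge0.9$ on $\Theta$.*

*(i) For every $d$ there is a family of instances with $s=m=O(d/\varepsilon)$ on which achieving $\mathbb E[p^*-p(\hat\vartheta)]\le\varepsilon$ requires, in the worst case, at least $cd/\varepsilon$ calls on average.*

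*(ii) For $d=1$ there is a family with $s=m=O(\varepsilon^{-2})$ on which estimating $p(1)$ with root mean square error $\varepsilon$ requires, in the worst case, at least $c\varepsilon^{-2}$ calls on average.*

Take $\beta=\varepsilon$ in Theorems 1 and 2. Then the instances in (i) are solved with $O\big(\frac d\varepsilon\log^3\frac d\varepsilon\big)$ calls, so the order $d/\varepsilon$ is optimal up to logarithms. The instances in (ii) are solved with $O\big(\frac1\varepsilon\log^3\frac1\varepsilon\big)$ calls. On them, finding an $\varepsilon$-optimal decision is almost quadratically cheaper than evaluating a given one.

## 4 Explicit examples

**A half-space.** Let $\mu=N(0,I)$, $C(\vartheta)=\{x:x_1\le\vartheta\}$ and $T=2\pi$. Only the first coordinate matters, so the distribution of $G_T$ does not depend on $s$.

At $\vartheta=0$ there are two collisions, a time $\pi$ apart. Each has impulse $2\rho$, where $\rho$ is the amplitude of the first coordinate and has the Rayleigh distribution. Since $k(t)+k(t+\pi)=1/\pi$, we get $G_T=2\rho/\pi$. Its mean is $\sqrt{2/\pi}=(\log p)'(0)$.

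In comparison, the spherical-radial estimate at $\vartheta=1$ is of order $\sqrt s$ on a set of directions of probability of order $1/\sqrt s$. Its variance is therefore at least of order $\sqrt s$.

**A growing interval.** Let $s=1$, let $U$ be constant on $[-3,3]$, and let $C(\vartheta)=[0,\vartheta]$. At $\vartheta=1$ the right wall receives the impulse $2|V_0|$ at time intervals $2/|V_0|$. Hence $G_\infty=V_0^2$. For $u=1+h$ with small $|h|$, inequality (3) reads
$$(1+2\lambda h)^{-1/2}\le(1+h)^{-\lambda}.$$
This is an equality for $\lambda=1/2$, and it fails for $\lambda>1/2$ and $h\ne0$.

**A moving interval.** With the same $U$, let $C(\vartheta)=[\vartheta,\vartheta+1]$. Then $p$ is constant near $0$, so (3) with any $\lambda>0$ forces $G=0$ almost surely. But for finite $T$ there is exactly one collision with positive probability. Thus a finite duration is not enough when $\kappa=0$.

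## 5 Transport along a trajectory

Fix a regular $\vartheta$, a point $u$, and a compact convex set $K'\subseteq C(u)$ with $p'=\mu(K')>0$. Write $K=C(\vartheta)$ and $p=p(\vartheta)$.

Let $S=\nabla\varphi$ be the Brenier map from $\mu_K$ to $\mu_{K'}$, extended to $\mathbb R^s$ with values in $K'$. Let $J$ be its almost everywhere derivative. By Proposition 2(i), for almost every $x\in K$ the matrix $J(x)$ is symmetric positive definite and
$$\log\det J(x)=U(S(x))-U(x)+\log(p'/p).\tag{4}$$
Put
$$y(x)=S(x)-x,\qquad Q(x,v)=\langle(J(x)-I)v,v\rangle-\log\det J(x).$$
The map $S$ is used only in the proof. The algorithm does not know it, nor does it know $u$.

**Lemma 1.** *Almost surely,*
$$\langle G_T,u-\vartheta\rangle\ge\log\frac{p'}p+\int_0^T\Big[k'(t)\langle y(X_t),V_t\rangle+k(t)\Big(Q(X_t,V_t)+\frac\kappa2|y(X_t)|^2\Big)\Big]dt.$$

**Proof.** Let $S_\eta$ be the convolution of $S$ with a standard mollifier of width $\eta$. Put $y_\eta(x)=S_\eta(x)-x$ and $J_\eta=DS_\eta$. Since $K'$ is convex, $S_\eta$ takes its values in $K'$. Since $\varphi$ is convex, $J_\eta\succeq0$. By the differentiation theorem for measures, $S_\eta\to S$ and $J_\eta\to J$ almost everywhere.

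The function $t\mapsto k(t)\langle y_\eta(X_t),V_t\rangle$ is piecewise $C^1$ and vanishes at $0$ and at $T$. Its jump at $t_i$ is $-k(t_i)\iota_i\langle y_\eta(x_i),n_i\rangle$. By (2) we have $\langle y_\eta(x_i),n_i\rangle\le\langle w(x_i),u-\vartheta\rangle$. The jumps and the integral of the derivative add up to zero, and therefore
$$\langle G_T,u-\vartheta\rangle\ge\int_0^T\Big[k'\langle y_\eta,V\rangle+k\langle(J_\eta-I)V,V\rangle-k\langle y_\eta,\nabla U\rangle\Big]dt.\tag{5}$$

Each $X_t$ has a density. By Fubini's theorem, almost every path spends zero time in any given Lebesgue null set. Each path is also bounded in phase space, because the energy is conserved.

Let $\eta\downarrow0$. Apply Fatou's lemma to the nonnegative term $k\langle J_\eta V,V\rangle$ and dominated convergence to the others. This gives (5) with $y$ and $J$ in place of $y_\eta$ and $J_\eta$. Finally, the convexity of $U$ and (4) yield
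$$-\langle y,\nabla U\rangle\ge U(x)-U(S(x))+\frac\kappa2|y|^2=\log\frac{p'}p-\log\det J+\frac\kappa2|y|^2 .$$
Insert this and use $\int k=1$. $\square$

The proof allows $w$ to be any vector satisfying (2), chosen afresh at each collision.

**Lemma 2.** *Let $J$ be symmetric positive definite, $V\sim N(0,I)$ and $Q=\langle(J-I)V,V\rangle-\log\det J$. Then $\mathbb Ee^{-Q/2}=1$. If $\kappa>0$, $\alpha\in\mathbb R$, $y\in\mathbb R^s$ and $\nu=(2+\alpha^2/\kappa)^{-1}$, then*
$$\mathbb E\exp\Big(-\nu\Big[\alpha\langle y,V\rangle+Q+\frac\kappa2|y|^2\Big]\Big)\le1.$$

**Proof.** The first statement is the normalization of $N(0,J^{-1})$. It also gives the second when $\alpha=0$.

Let $\alpha\neq0$ and put $W=(1-2\nu)I+2\nu J$. The Gaussian integral equals
$$\frac{(\det J)^\nu}{(\det W)^{1/2}}\exp\Big(\frac{\nu^2\alpha^2}2\langle W^{-1}y,y\rangle-\frac{\nu\kappa}2|y|^2\Big).$$
The arithmetic-geometric mean inequality for each eigenvalue gives $\det W\ge(\det J)^{2\nu}$. Moreover $W\succeq(1-2\nu)I=(\nu\alpha^2/\kappa)I$, so the exponent is not positive. $\square$

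## 6 The proof of the main theorem

We prove (3) with $p'$ in place of $p(u)$. The theorem then follows by taking $K'=C(u)\cap\{|x|\le R\}$ and letting $R\to\infty$, since $G$ does not depend on $K'$.

**Part (i).** For $0<t<T$ put $\alpha_t=k'(t)/k(t)$, $\nu_t=(2+\alpha_t^2/\kappa)^{-1}$ and
$$Z_t=\alpha_t\langle y(X_t),V_t\rangle+Q(X_t,V_t)+\frac\kappa2|y(X_t)|^2 .$$
By stationarity, $V_t$ is standard normal and independent of $X_t$. Lemma 2, applied conditionally on $X_t$, gives $\mathbb Ee^{-\nu_tZ_t}\le1$.

Since $k'(t)^2/k(t)=8\pi^2T^{-3}\cos^2(\pi t/T)$, we have
$$\int_0^T\frac{k(t)}{\nu_t}\,dt=2+\frac{4\pi^2}{\kappa T^2}=\frac1\lambda .$$
So $\omega(t)=\lambda k(t)/\nu_t$ is a probability density on $[0,T]$. By Lemma 1 and Jensen's inequality,
$$\Big(\frac{p'}p\Big)^\lambda e^{-\lambda\langle G_T,u-\vartheta\rangle}\le\exp\Big(-\int_0^T\omega(t)\,\nu_tZ_t\,dt\Big)\le\int_0^T\omega(t)\,e^{-\nu_tZ_t}\,dt .$$
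The expectation of the right hand side is at most $1$.

**Part (ii).** Suppose that the graph contains the closed ball of radius $\rho$ around $(\vartheta,x_0)$. Then (2) implies $\rho|w(x)|\le|x-x_0|$. On each invariant set of bounded energy, the terms $\iota_iw(x_i)$ are therefore bounded, and the collision rate is finite.

Put $\Pi(t)=\sum_{t_i\le t}\iota_iw(x_i)$. By Birkhoff's theorem, $\Pi(t)/t$ converges almost surely to a limit $G_\infty$. We have
$$G_T=-\int_0^Tk'(t)\,\Pi(t)\,dt,\qquad-\int_0^Tt\,k'(t)\,dt=1,\qquad\int_0^T|k'|=\frac4T .$$
It follows that $G_T\to G_\infty$.

Along each path $y$ and $V$ are bounded. Hence $e_T=\int_0^Tk'\langle y,V\rangle\,dt$ tends to $0$ almost surely. Lemma 1, Jensen's inequality and the first part of Lemma 2 give
$$\mathbb E\exp\Big(-\frac12\Big[\langle G_T,u-\vartheta\rangle-\log\frac{p'}p-e_T\Big]\Big)\le\int_0^Tk(t)\,\mathbb Ee^{-Q(X_t,V_t)/2}\,dt=1 .$$
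Fatou's lemma completes the proof. $\square$

**Proof of Corollary 1.** The function $p$ is positive near a regular point. So (3) shows that the moment generating function of $G$ is finite near $0$.

Jensen's inequality in (3) gives $\log p(u)\le\log p(\vartheta)+\langle\mathbb EG,u-\vartheta\rangle$, which is (a).

For (b), take logarithms in (3) and put $u=\vartheta+h$. The linear terms cancel by (a), and what remains is
$$\frac{\lambda^2}2\langle\operatorname{Cov}(G)h,h\rangle\le-\frac\lambda2\langle\nabla^2\log p(\vartheta)h,h\rangle+o(|h|^2).$$
The expansion of $\log p$ exists almost everywhere by Alexandrov's theorem.

For (c), multiply $N$ copies of (3) and apply Markov's inequality. $\square$

## 7 Probability maximization

Inequality (3) will show that Algorithm 2 moves weight towards the good decisions. The next lemma shows that the total weight never increases, however large the estimate may be.

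**Lemma 3.** *If $Z$ has a log-concave density and mean zero, then $\mathbb E\psi(Z)\le1$.*

**Proof.** Put $\alpha=1/80$. Then $\psi=1+\alpha\zeta$, where
$$\zeta(z)=\frac{1-e^{-z}}{1-\alpha(1-e^{-z})}.$$
For $z\ge0$ we have $\zeta(z)\le1/(1-\alpha)$. We also have $\zeta(z)\le z$, as one sees by comparing the power series in $1-e^{-z}$.

Let $q=\mathbb P\{Z<0\}$. By Proposition 2(ii), $q\ge1/e$. Let $Y$ have the distribution of $-Z$ given $Z<0$, and put $b=\mathbb EY$. Then $\mathbb EZ_+=qb$, and so
$$\mathbb E[\zeta(Z);Z\ge0]\le\min\Big\{qb,\frac{1-q}{1-\alpha}\Big\}\le q\min\{b,2\}.$$

It remains to show that $\mathbb E[-\zeta(-Y)]\ge\min\{b,2\}$. The function
$$-\zeta(-t)=\frac{e^t-1}{1+\alpha(e^t-1)}$$
is increasing. Replacing $Y$ by $2Y/b$ if necessary, we may thus assume $b\le2$.

With $x=t+t^2/2$ we have $-\zeta(-t)\ge x/(1+\alpha x)\ge x-\alpha x^2$ for $t\ge0$. Now use $\mathbb EY^2\ge b^2$ and $\mathbb EY^l\le l!\,b^l$ from Proposition 2(ii). This gives
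$$\mathbb E[-\zeta(-Y)]\ge b+\frac{b^2}2-\alpha(2b^2+6b^3+6b^4)\ge b+b^2\Big(\frac12-\frac{38}{80}\Big)\ge b.\qquad\square$$

**Proof of Theorem 1.** Put
$$\delta=\frac{\varepsilon}{4\Lambda},\qquad\alpha=\frac1{80},\qquad p_j=\mu\{g(\vartheta_j,\cdot)\le r_j\},\qquad\Delta_j=\log\frac{p^*}{p_j}.$$

*The levels.* Generate the $N_0$ values in step $j$ by applying the quantile function to uniform variables. Let $B_j$ be the $\lceil N_0p_0/2\rceil$-th smallest of these uniform variables. Then $p_j\ge B_j>0$. By (A2), $p_j=B_j$ if $r_j>0$.

Again by (A2), $g(\vartheta_j,x)<r_j$ for some $x$. So $\vartheta_j$ is regular for the mapping used in step $j$.

By Chernoff's bound, $B_j\in[p_0/4,3p_0/4]$ except with probability $2e^{-N_0p_0/24}$. If $r_j=0$, then $p_j=p(\vartheta_j)\le p^*$. Hence, with probability at least $1-\beta/2$, for all $j$,
$$0\le\Delta_j\le\log(4/p_0),\qquad\text{and}\qquad\Delta_j\ge\log(4/3)\ \text{ if }r_j>0 .\tag{6}$$

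*The total weight.* The function $\psi$ is log-concave, and hence so is every $f_j$. Under the density proportional to $f_j$, the variable $\langle G^{(j)},u-\vartheta_j\rangle$ is centered. It is either zero or has a log-concave density. Lemma 3 gives $\int f_{N+1}\le1$.

*The good decisions.* Let $\Theta_\delta=\{u\in\Theta:p(u)\ge e^{-\delta}p^*\}$, and let $u^*$ be a maximizer of $p$. Log-concavity gives $\Theta_\delta\supseteq(1-\delta)u^*+\delta\Theta_1$. By (A3), $\operatorname{vol}\Theta_\delta\ge\delta^de^{-D}\operatorname{vol}\Theta$.

Write $\psi_j=f_{j+1}/f_j$, and let $u\in\Theta_\delta$. Since $r_j\ge0$, the set $\{g(u,\cdot)\le r_j\}$ has probability at least $e^{-\delta}p^*$. Condition on everything that happens before the $j$-th trajectory. Since $1/\psi(z)=1-\alpha+\alpha e^{-z}$, the Main Theorem yields
$$\mathbb E\big[1/\psi_j(u)\,\big|\,\text{past}\big]\le\chi_j:=1-\alpha+\alpha e^{(\delta-\Delta_j)/3}.$$
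The number $\chi_j$ is determined by that past. Hence $\mathbb E\prod_j(\psi_j(u)\chi_j)^{-1}\le1$.

Write $\operatorname{av}$ for the average over $u\in\Theta_\delta$. By Markov's and Jensen's inequalities, with probability at least $1-\beta/2$,
$$\frac2\beta\prod_j\chi_j\ \ge\ \operatorname{av}\frac1{\prod_j\psi_j}\ \ge\ \frac1{\operatorname{av}\prod_j\psi_j}\ \ge\ \frac{\operatorname{vol}\Theta_\delta}{\operatorname{vol}\Theta\int f_{N+1}}\ \ge\ \delta^de^{-D}.$$
By the choice of $N$, this implies
$$-\sum_j\log\chi_j\le D+d\log\frac1\delta+\log\frac2\beta\le\alpha N\delta .\tag{7}$$

*Conclusion.* Suppose that (6) and (7) hold. For $\Delta\ge0$ we have $1-e^{-\Delta/3}\ge\Delta/(3+\Delta)$, and also $e^{\delta/3}-1\le\delta$. Thus
$$-\log\chi_j\ge1-\chi_j\ge\alpha\big(1-e^{-\Delta_j/3}-\delta\big)\ge\alpha(\Delta_j/\Lambda-\delta).$$
With (7) we get $\sum_j\Delta_j\le2\Lambda N\delta=N\varepsilon/2$.

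Since $\varepsilon<\log(4/3)$, at most $N/2$ steps have $r_j>0$. The mean of $\Delta_j=\log(p^*/p(\vartheta_j))$ over the other steps is therefore at most $\varepsilon$. The concavity of $\log p$ gives $p(\hat\vartheta)\ge e^{-\varepsilon}p^*$. $\square$

**Remark.** The centers of gravity need not be exact. Suppose that the error in every direction is at most $\delta$ times the standard deviation of $f_j$ in that direction. A log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$, and $\int\psi'<2$. So each step increases $\int f_j$ by a factor of at most $1+2\delta$, which affects only the absolute constants. Such approximations are obtained by sampling from the explicit log-concave function $f_j$ [13], and require no calls.

**Proof of Theorem 3.** Let $L$ be a large integer and $s=m=3dL$. Let $\Phi$ be the standard normal distribution function, and define $t$ by $1-\Phi(t)=1/(100dL)$. Put
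$$g(\vartheta,x)=\max_{i\le d,\ l\le3L}\big(x_{il}-t-\sigma_{il}\vartheta_i/t\big).$$
For each $i$, the first $L$ signs $\sigma_{il}$ are $+1$ and the next $L$ are $-1$. The last $L$ are hidden; we choose them independently and uniformly.

*Calls read few signs.* Each hidden sign selects one of two candidate inequalities. A call orders the known and the candidate inequalities, either by their values or by the point at which the segment violates them. Its answer is determined by the first one in this list that is present.

Answer the call by going down the list and reading hidden signs when needed. Each newly read sign ends the search with conditional probability $1/2$. So a call reads at most two signs on average.

Consider an algorithm that makes at most $dL/4$ calls on average. It leaves at least $dL/2$ signs unread on average. Given the signs read and the algorithm's own randomness, the unread signs are still independent and uniform.

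*The objective.* Put $\phi(z)=-\log\Phi(t+z/t)$. Then
$$-\log p(\vartheta)=\sum_iF_i(\vartheta_i),\qquad F_i(z)=\sum_l\phi(\sigma_{il}z).$$
By the asymptotics of the normal tail, $100dL\,\phi^{(a)}(z)\to(-1)^ae^{-z}$ as $L\to\infty$, for the derivatives of order $a=0,1,2$. The convergence is uniform in $|z|\le1$ and in $d$.

For large $L$ it follows that $-\log p\le0.1$ on $\Theta$ and that $0<F_i''\le1/d$ on $[-1,1]$. Each sign occurs at least half as often as the other, and $e^2>2$. Hence $F_i'(-1)<0<F_i'(1)$, and the minimum of $F_i$ is interior. Consequently
$$F_i(z)-\min F_i\ge\frac d2F_i'(z)^2\qquad(|z|\le1).$$

(i) Flipping one sign changes $F_i'(z)$ by $|\phi'(z)+\phi'(-z)|\ge c/(dL)$. So the conditional variance of $F_i'(\hat\vartheta_i)$ is at least $c/(dL)^2$ times the number of unread signs in block $i$. Summing over $i$, we obtain
$$\mathbb E[p^*-p(\hat\vartheta)]\ge0.9\,\mathbb E\log\frac{p^*}{p(\hat\vartheta)}\ge c\,d\,\frac{dL}{(dL)^2}=\frac cL .$$
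Choose $L$ to be a small multiple of $1/\varepsilon$.

(ii) Let $d=1$. Flipping one sign changes $\log p(1)$ by at least $c/L$. Since $p\ge0.9$, the expected conditional variance of $p(1)$ is at least $c/L$. Choose $L$ to be a small multiple of $\varepsilon^{-2}$. $\square$

## 8 Adaptive routing

For normal demand, the expected number of collisions is $O(s^{1/4}/p)$ for every convex set, by Propositions 1 and 2(iii). The remaining task is to find the collisions exactly when the facets are not listed.

**Proof of Theorem 2.** (i) The starting point is obtained by rejection, with $1/p$ calls on average. Write $P=\{x:\ell_i(x)\le0\}$, where $\ell_i(x)=\langle a_i,x\rangle-b_i$ and $|a_i|=1$, with one inequality for each facet. There are at most $m$ of them.

*The procedure.* An arc $x(t)=x\cos t+v\sin t$, $0\le t\le\tau\le\pi/2$, lies in the triangle formed by its two ends and its *apex*
$$x+v\tan(\tau/2)=x(\tau)-\dot x(\tau)\tan(\tau/2).\tag{8}$$
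Call the arc *certified* if these three points belong to $P$.

Divide $[0,2\pi]$ into four equal intervals and process them from left to right. An interval of length $\tau$, with known initial state $(x,v)$, is processed as follows.

- If the free arc is certified, accept it.
- Otherwise, if $x(\tau)\notin P$, take the inequality returned for the segment $[x,x(\tau)]$. Compute the motion with this single wall. Accept it if it has exactly one reflection and both of its arcs are certified.
- If nothing was accepted, split the interval and process its two halves in turn.

This uses at most six calls for each interval.

An accepted path stays in $P$ and reflects only at a supporting hyperplane. Almost surely the true motion meets the boundary only transversally and at points with a unique normal. So the accepted path is the true one. The coefficients of $\vartheta$ in the returned inequality provide a vector $w$ satisfying (2).

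Let $\gamma(\tau)$ be the probability that an interval of length $\tau$ is split when its initial state has the stationary distribution. The expected number of splits is at most $\sum_\tau(2\pi/\tau)\gamma(\tau)$, where $\tau$ runs through $\pi/2,\pi/4,\dots$. We bound $\gamma$ in two ways. In both we compute with independent standard normal $x$ and $v$, and then divide by $p$.

*First bound.* Let $\Gamma=\max_i(|\langle a_i,x\rangle|+|\langle a_i,v\rangle|)$. If $x\in P$ and the free arc is not certified, then $-\tau\Gamma<\max_i\ell_i(x)\le0$. The variable $\Gamma$ exceeds $2\sqrt{2\log(4m/\tau)}$ with probability at most $\tau$. Proposition 2(iii) therefore gives
$$\gamma(\tau)=O\big(p^{-1}\tau\log(4m/\tau)\big).\tag{9}$$

*Second bound.* Only the projection onto the span of the $a_i$ matters, so we may assume $s\le m$. Put $R=\tau^{-1/8}$ and $\rho=\tau R=\tau^{7/8}$. By Markov's inequality for the eighth moment, $|x|^2+|v|^2>R^2$ has probability $O(m^8\tau^2)$.

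Outside this event, speed and acceleration are bounded by $R$. All tested points then lie in the ball of radius $\rho$ around $x$. There are three cases.

- The ball meets no facet. Then the free arc is certified.
- The ball meets two or more facets. By Proposition 3, this has probability $O(m^2\rho^2/p^2)$.
- The ball meets only the $i$-th facet. Then $P$ coincides with $\{\ell_i\le0\}$ inside the ball. If $|\langle a_i,v\rangle|>\rho$, the normal velocity does not vanish during the interval. By (8), the value of $\ell_i$ at each apex lies between its values at the ends of that arc, and so a path is accepted. A split thus requires both $|\ell_i(x)|\le\rho$ and $|\langle a_i,v\rangle|\le\rho$. This has probability $O(\rho^2)$ for each $i$.

Together these give
$$\gamma(\tau)=O\big(m^8p^{-3}\tau^{7/4}\big).\tag{10}$$
Use (9) for the $O(\log(2m/p))$ lengths $\tau\ge(p/2m)^{11}$, and (10) for the smaller ones. The expected number of splits is $O(p^{-1}\log^2(2m/p))$. In particular, the procedure terminates almost surely.

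(ii) By (i), the $j$-th trajectory costs $O(p_j^{-2}\log^2(2m))$ calls in conditional expectation. In the proof of Theorem 1 we saw that $p_j\ge B_j$. With $q=\lceil N_0p_0/2\rceil\ge3$, the beta distribution of $B_j$ gives
$$\mathbb EB_j^{-2}=\frac{N_0(N_0-1)}{(q-1)(q-2)}=O(p_0^{-2}).$$
The choice of $r_j$ costs $N_0$ further calls. $\square$

We now return to problem (1). For adaptive routing, put
$$g_0(\vartheta,x)=\min\{r:\exists z\ge0,\ Az\ge x,\ Bz=0,\ Mz\le\vartheta+r\mathbf 1\}.$$
For fixed routing, put $g_0(\vartheta,x)=\max_e\big((Rx)_e-\vartheta_e\big)$. In both cases let $g=\max\{g_0,-x_1,\dots,-x_s\}$. Then $P(\vartheta)=\{g(\vartheta,\cdot)\le0\}$.

For fixed routing, $m\le d+s$. For adaptive routing, duality shows that $g$ is a maximum of finitely many affine functions, and $\log m$ is at most linear in the number of variables and constraints of the flow problem. Each call is one linear program of this size. The required inequality is read from its dual solution.

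**Corollary 2.** *Consider problem (1), with fixed or adaptive routing. Let $\xi\sim N(\bar x,\Sigma)$ with $\Sigma$ positive definite, and let $p^*\ge p_0>0$. For $\varepsilon\le1/4$, Algorithm 2 finds capacities with $p(\hat\vartheta)\ge(1-\varepsilon)p^*$, with probability at least $1-\beta$, using*
$$N=O\Big(\frac1\varepsilon\Big[d\log\frac{s+\bar x^T\Sigma^{-1}\bar x}{\varepsilon}+\log\frac1\beta\Big]\Big)$$
*trajectories and, on average, $O\big(N[\log^2(2m)+\log(N/\beta)]\big)$ linear programs. The constants depend only on $p_0$.*

**Proof.** If $\vartheta>0$, then $g(\vartheta,x)<0$ for small positive $x$. So (A2) holds, and it remains to bound $D$.

The set $P(\vartheta)$ is increasing and positively homogeneous in $\vartheta$. Let $u^*$ be optimal and $0<\rho\le1/2$. Every $u\in(1-\rho)u^*+\rho\Theta$ satisfies $P(u)\supseteq(1-\rho)P(u^*)$.

Put $a^2=s+\bar x^T\Sigma^{-1}\bar x$. The relative entropy of $\xi/(1-\rho)$ with respect to $\xi$ is at most $4\rho^2a^2$. By Pinsker's inequality, $p(u)\ge p^*-\sqrt2\rho a$.

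For $\rho=p_0/(3a)$ this is at least $p^*/e$. Hence (A3) holds with $D=d\log(3a/p_0)$. Now transform $\xi$ to a standard normal vector and apply Theorems 1 and 2. $\square$

The Main Theorem and Theorem 1 also apply to correlated log-normal demands. The function $g_0$ is convex and is nondecreasing in $x$. Hence $g_0(\vartheta,e^{\eta_1},\dots,e^{\eta_s})$ is jointly convex in $\vartheta$ and in the underlying normal vector $\eta$.

## Appendix

The first proposition is the usual construction of a billiard flow; compare [6, Chapter 6].

**Proposition 1.** *Let $K$ be closed and convex with nonempty interior. For almost every initial state, the motion in Algorithm 1 is defined for all times and has finitely many collisions in bounded time. Each collision is transversal and occurs at a point with a unique normal. The motion preserves $H(x,v)=U(x)+|v|^2/2$ and the measure $\mu_K\otimes N(0,I)$. The mean number of collisions per unit time is*
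$$\frac1{\sqrt{2\pi}\,\mu(K)}\int_{\partial K}e^{-U}\,do_{\partial K}.$$

**Proof.** The free flow $\Psi_t$ is $C^1$ and preserves both Lebesgue measure and $H$. The sublevel sets of $H$ are compact.

The map $(x,v,t)\mapsto\Psi_t(x,v)$ on $\partial K\times\mathbb R^s\times\mathbb R$ is locally Lipschitz, with Jacobian $|\langle n(x),v\rangle|$. The normal is unique $o_{\partial K}$-almost everywhere. By the area formula, the states whose free orbit meets $\partial K$ tangentially, or at a point without a unique normal, form a null set.

Let $d\nu=|\langle n,v\rangle|\,do_{\partial K}\,dv$. For a state $z$ which leaves the boundary towards the interior, let $\tau(z)>0$ be the time until the next collision. The map $(z,t)\mapsto\Psi_t(z)$, $0<t<\tau(z)$, is injective and carries $\nu\otimes dt$ to Lebesgue measure. Sets of bounded energy have finite volume, so $\tau<\infty$ almost everywhere. The same holds backwards in time.

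Parametrizing these orbits from their other end shows that free flight preserves $\nu$. Reflection preserves $\nu$ as well. The collision map is therefore invertible and measure preserving up to null sets, and $\nu$ is finite on sets of bounded energy. By Poincaré recurrence, the flight times almost surely have an infinite sum.

Thus the motion consists of the special flow over the collision map, together with the free flow on the orbits that never meet $\partial K$. Both preserve Lebesgue measure and $H$, and hence the density $e^{-H}$. The collision rate is the $\nu$-integral of the normalized density over the incoming states. The formula follows from $\mathbb E\langle n,V\rangle_+=1/\sqrt{2\pi}$. $\square$

**Proposition 2** (known results).

*(i) (Brenier, McCann; see [16] and [27, Theorems 2.12 and 4.8].) Let $f$ and $f'$ be probability densities with finite second moments. There is a convex function $\varphi$ whose gradient transports $f$ to $f'$. Its Alexandrov Hessian $J$ is the density of the absolutely continuous part of its distributional Hessian, and $f=f'(\nabla\varphi)\det J$ holds $f$-almost everywhere. If $f'$ is supported in a compact convex set $K'$, then replacing $\varphi(x)$ by $\sup_{x'\in K'}(\langle x,x'\rangle-\varphi^*(x'))$ makes $\varphi$ finite on $\mathbb R^s$, with all gradients in $K'$.*

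*(ii) ([13], [4].) A real variable $Z$ with a log-concave density satisfies $\mathbb P\{Z<\mathbb EZ\}\ge1/e$. If $Z\ge0$, then $\mathbb EZ^l\le l!\,(\mathbb EZ)^l$ for all positive integers $l$.*

*(iii) (Ball [2]; Nazarov [18], see [5].) The standard Gaussian surface area of a convex set in $\mathbb R^s$ is at most $4s^{1/4}$. If $\xi$ is standard normal and $a_1,\dots,a_m$ are unit vectors, then for all $b_i$ and all $\eta>0$,*
$$\mathbb P\big\{-\eta<\max_i(\langle a_i,\xi\rangle-b_i)\le0\big\}\le\eta\big(\sqrt{2\log m}+2\big).$$

**Proposition 3.** *Let $\mu$ be standard normal, and let $P$ be a polyhedron with $p=\mu(P)>0$. The points of $P$ within distance $\rho$ of each of two given distinct facets form a set of measure $O(\rho^2/p^2)$.*

**Proof.** We may assume $\rho\le p/4$. Let $\ell\le0$ and $\ell'\le0$ be the two inequalities, with unit normals $a\ne a'$. Let $x$ be a point of the set.

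The function $\ell-\ell'$ is nonnegative on the first facet and nonpositive on the second. So $x$ lies within distance $\rho$ of the hyperplane $\{\ell=\ell'\}$. This event has probability at most $\rho$.

In addition, $Z=-\ell(x)-\ell'(x)$ lies in $[0,2\rho]$. The two events are independent, because $a-a'$ is orthogonal to $a+a'$. It remains to show that $\mathbb P\{0\le Z\le2\rho\}=O(\rho/p^2)$.

On $P$ we have $Z\ge-\ell$, and $\mu\{-p<\ell\le0\}\le p/2$. Hence $\mathbb P\{Z\ge p\}\ge p/2$. The variable $Z$ is normal, with some standard deviation $\sigma$.

If $\sigma=0$, then $Z\ge p$ and there is nothing to prove. If $\sigma>0$ and $\mathbb EZ\ge3p/4$, the density of $Z$ on $[0,p/2]$ is $O(1/p)$. If $\mathbb EZ<3p/4$, Markov's inequality gives $p/2\le4\sigma/p$, and the density is $O(1/p^2)$ everywhere. $\square$
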